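# ON THE NUMBER OF STEPS OF NEWTON CONTINUATION FOR SOLVING STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

You and Zhu proved that Newton continuation solves every smooth strongly monotone variational inequality once the homotopy interval is suitably partitioned. We determine the cost of the best partition up to a logarithmic factor, in the worst case over all dimensions. If the Jacobian is Lipschitz continuous and $h$ is the Kantorovich number of the starting point, then $O(1+h)$ linearized subproblems suffice to reach the region of quadratic convergence. We construct problems on which $\Omega(h/\log^4h)$ subproblems are needed to reduce the error by a fixed factor. This holds for both homotopies of You and Zhu and for all partitions, corrector counts and relaxation parameters, even if they are chosen with knowledge of the solution. The condition number of these problems is $O(\log^2h)$, so the projection method needs only polylogarithmically many steps. For strongly monotone equations, the same lower bound holds for every method that moves in the span of Newton directions.

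## § 1. Introduction

Let $C\subset R^d$ be nonempty, closed and convex. A point $z^*\in C$ solves the variational inequality $VI(C,f)$ if

$$\langle f(z^*),y-z^*\rangle\ge0,\quad\forall y\in C.\tag{1}$$

You and Zhu [1] join a starting point $z^0\in C$ to $z^*$ through one of the homotopies

$$H(z,t)=f(z)+(t-1)f(z^0),\tag{2}$$

$$H(z,t)=tf(z)+(1-t)(z-z^0),\tag{3}$$

and follow it with a linear approximation method of Pang and Chan [2]. For Newton's method their process is as follows.

*Algorithm 1.* Choose $0<t_1\le t_2\le\dots\le1$ and $\alpha_k\in(0,1]$. For $k\ge1$, let $y^k$ solve the variational inequality on $C$ for the affine mapping

$$y\mapsto H(z^{k-1},t_k)+\partial_zH(z^{k-1},t_k)(y-z^{k-1}),$$

and put $z^k=(1-\alpha_k)z^{k-1}+\alpha_ky^k$.

The distinct values of $t_k$ form the partition, and repeated values give corrector steps.

**Theorem 1** ([1, Theorem 5]). *Let $f$ be continuously differentiable and strongly monotone on an open convex set containing $C$, and let $\alpha_k\ge\alpha>0$. For either homotopy there is a sequence $t_k$, eventually equal to $1$, such that $z^k\to z^*$.*

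Theorem 1 does not count the steps. To count them we use the following hypothesis.

(A) On an open convex set containing $C$, $f$ is strongly monotone with modulus $\mu>0$, and $f'$ is Lipschitz continuous with constant $L>0$.

We suppose $z^0\ne z^*$ and write

$$h=L\|f(z^0)\|/\mu^2,\qquad\kappa=L\|z^0-z^*\|/\mu.$$

By (1) and strong monotonicity, $\kappa\le h$. If $f$ has Lipschitz constant $\Lambda$, we call $Q=\Lambda/\mu$ its condition number. Two questions are studied here.

1) How many steps does Algorithm 1 need when its parameters are the best possible for the given problem?

2) When $C=R^d$, can this number be reduced by arbitrary linear combinations of Newton directions?

For the first question, standard estimates give $\lceil2h\rceil$ steps for (2) and $\lceil3\kappa\rceil$ steps for (3). We prove that both counts are sharp up to the fourth power of a logarithm. The cost can also be $2^{\Omega(\sqrt Q)}$, whereas the projection method, a member of the same family of linear approximation methods, halves the error in $O(Q^2)$ steps. For the second question we obtain the same lower bounds. The dimension of our examples grows with $h$, and their Jacobians are not symmetric. We make no claim for fixed dimension or for gradient mappings, and the logarithmic gap remains open.

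The closest earlier results are these. For monotone problems with Lipschitz Jacobian, residual $\varepsilon$ can be reached with $O(\varepsilon^{-2/5})$ evaluations of $f$ and $f'$, and this order is optimal in high dimension [3, 4]. Lower bounds of order $\varepsilon^{-2/3}$ for the gap are known under span conditions on regularized steps [5, 6]. For Algorithm 1 we obtain the exact exponent $1$ (Corollary 3). By [3, 4], it cannot come from a lack of information about $f$. Lower bounds of order $h$ were proved in [7, 8] for regular systems of equations, which may be underdetermined and need not be monotone. The path-following lower bounds of [9] concern barrier methods whose iterates stay near the central path. Our iterates need not stay near any path.

The two questions are treated in § 2 and § 3.

## § 2. Cost of the Continuation

For $s\in[0,1]$ and $\lambda\ge0$ put

$$H_{s,\lambda}(z)=f(z)-sf(z^0)+\lambda(z-z^0).$$

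Let $T_{s,\lambda}(z)$ solve the variational inequality on $C$ for the linearization of $H_{s,\lambda}$ at $z$. Homotopy (2) corresponds to $(s,\lambda)=(1-t,0)$. After division by $t$, homotopy (3) corresponds to $(s,\lambda)=(0,(1-t)/t)$.

We first record the upper bounds, which are not new in substance. The second uses a schedule like that of the anchored method described in [3, § 5.2].

**Theorem 2.** *Assume (A). With $\alpha_k\equiv1$ and suitable $t_k$, Algorithm 1 comes within $\mu/(2L)$ of $z^*$*

1) *in at most $\lceil2h\rceil$ steps for homotopy (2);*

2) *in at most $\lceil3\kappa\rceil$ steps for homotopy (3).*

*Proof.* Let $\bar z$ solve $VI(C,H_{s,\lambda})$. Adding the inequalities that define $\bar z$ and $T_{s,\lambda}(z)$, and bounding the Taylor remainder, we get

$$\|T_{s,\lambda}(z)-\bar z\|\le\frac{L}{2(\mu+\lambda)}\|z-\bar z\|^2.\tag{4}$$

1) The solution path of (2) starts at $z^0$ and has Lipschitz constant $\|f(z^0)\|/\mu$ [1, proof of Theorem 3]. For $t_k=k/\lceil2h\rceil$, consecutive path points are at most $\mu/(2L)$ apart. By (4) and induction, each step starts within $\mu/L$ of its target and ends within $\mu/(2L)$.

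2) If $\kappa\le1$, take $t_1=1$. Otherwise let $D=\|z^0-z^*\|$, and let $z_\lambda$ solve $VI(C,H_{0,\lambda})$. Monotonicity gives $\langle z_\lambda-z^0,z^*-z_\lambda\rangle\ge0$, so $\|z_\lambda-z^0\|\le D$. Adding the inequalities for $z_\lambda$ and $z_{\lambda'}$ then gives

$$\|z_\lambda-z_{\lambda'}\|\le D|\lambda-\lambda'|/(\mu+\lambda).$$

Take $\gamma_k=\min\{1+(k-1)/3,\kappa\}$ and $\lambda_k=LD/\gamma_k-\mu$. Step 1 starts within $D/\gamma_1$ of $z_{\lambda_1}$. If step $k$ starts within $D/\gamma_k$ of $z_{\lambda_k}$, it ends within $D/(2\gamma_k)$ by (4). The next step then starts within

$$\frac D{2\gamma_k}+\frac D{3\gamma_{k+1}}\le\frac D{\gamma_{k+1}}$$

of its target. Finally, $\gamma_k=\kappa$ and $\lambda_k=0$ for some $k\le\lceil3\kappa\rceil$. Q.E.D.

The lower bound covers more than Algorithm 1. Given $\eta\ge0$, put $R_0=\{z^0\}$. Let $R_{k+1}$ be the convex hull of $R_k$ and all $y\in C$ such that

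$$\|y-T_{s,\lambda}(z)\|\le\eta\quad\text{for some }z\in R_k,\ s\in[0,1],\ \lambda\ge0.$$

Every run of Algorithm 1 has $z^k\in R_k$. This stays true if the subproblems are solved with errors at most $\eta$, in the sense of the approximate iteration of [1, § 3]. One may also decrease $t$, mix the two homotopies, average earlier points, or solve any number of subproblems in parallel at each step.

**Theorem 3.** *Let $q\ge1$ be an integer, $n=2^q$ and $\ell=q+1$. There are a polytope $C\subset R^{n+1}$ containing $z^0=0$ and a mapping $f:R^{n+1}\to R^{n+1}$ such that*

1) *(A) holds on $R^{n+1}$ with $\mu=1$ and $L=10^6n\ell^4$, and $f$ has Lipschitz constant $160\ell^2$;*

2) *$\operatorname{diam}C\le5$, $\|f(0)\|\le21$ and $2\le\|z^*\|\le5$;*

3) *if $\eta\le1/(200n\ell)$, then $\|z-z^*\|>1/50$ for every $z\in R_{n/2}$.*

We shall arrange that each step activates at most one new coordinate, a familiar device in complexity theory (see [10]). Here, however, the coordinates are far from orthogonal, and $f'$ is invertible everywhere. The nonlinear part of $f$ is the difference sequence of a smoothed running minimum. Four lemmas are needed.

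Index $x\in R^n$ by $0,\dots,n-1$, and always set $x_n=0$. A dot denotes the usual scalar product. Let $\mathcal D$ be the family of dyadic intervals

$$[a,b)=[i2^e,(i+1)2^e)\subset[0,n),\qquad0\le e\le q.$$

They have $\ell$ different lengths. Let $\mathcal D'$ consist of those of length at least $2$, and write $c=(a+b)/2$. For $x,p\in R^n$ define

$$|x|^2=\sum_{\mathcal D}(x_a-x_b)^2,\qquad[p]^2=p_0^2+\sum_{\mathcal D'}(p_c-p_a)^2,$$

$$\Delta p=(p_0,\ p_1-p_0,\ \dots,\ p_{n-1}-p_{n-2}).$$

The first lemma is the classical dyadic argument of Rademacher and Menshov.

**Lemma 1.** *For $x,p,w\in R^n$:*

a) *$|x_j|\le\sqrt\ell\,|x|$ for all $j$;*

b) *$\sum_t(x_{i_t}-x_{i_{t-1}})^2\le2\ell|x|^2$ whenever $i_0\le i_1\le\cdots$;*

c) *if $p_j=x_{r_j}$ with $r_0\le\dots\le r_{n-1}$, then $[p]\le\sqrt2\,\ell|x|$;*

d) *$|\Delta p\cdot w|\le[p]\,|w|$.*

*Proof.* The interval $[j,n)$ is a disjoint union of at most $\ell$ members of $\mathcal D$. Each $[i_{t-1},i_t)$ is a disjoint union of at most $2\ell$ members, and different $t$ use different members. The Cauchy–Schwarz inequality gives a) and b).

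For c), apply a) to $p_0$ and b) to each of the $q$ lengths in $\mathcal D'$. This gives $[p]^2\le(\ell+2q\ell)|x|^2\le2\ell^2|x|^2$.

For d), bisect $[0,n)$ repeatedly down to $[j,j+1)$. This shows that $p_j-p_0$ is the sum of $p_c-p_a$ over the members of $\mathcal D'$ with $c\le j<b$. Hence

$$\Delta p\cdot w=\sum_jp_j(w_j-w_{j+1})=p_0(w_0-w_n)+\sum_{\mathcal D'}(p_c-p_a)(w_c-w_b).$$

The interval $[0,n)$ and the intervals $[c,b)$ are distinct members of $\mathcal D$, so Cauchy–Schwarz applies again. Q.E.D.

Put

$$\delta=\frac1{4n},\qquad\tau=\frac{\delta}{2\ln(1+n^3)}.$$

Let $\xi_0,\dots,\xi_{n-1}$ be independent random variables, where $\xi_j$ has density proportional to $e^{t/\tau}$ on $[j\delta,(j+\frac12)\delta]$. Define

$$m_j(x)=\mathbb E\Big[\min_{i\le j}(x_i+\xi_i)-\xi_0\Big],\qquad g(x)=\Delta m(x).$$

In particular $g_0(x)=x_0$.

In the next lemma, part a) is a form of the known monotonicity of the play and stop operators [11]. Part e) adapts the shifting of exponential perturbations used in [12].

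**Lemma 2.** *The mapping $g$ is continuously differentiable, and for all $x,\tilde x,y,w\in R^n$:*

a) *$g'(x)y\cdot y\ge y_0^2/2$;*

b) *for $j\ge1$, $g_j$ vanishes on the open set $\{x_j-x_{j-1}>-\delta/2\}$, so $g(0)=0$;*

c) *$g(x)-g'(x)x\ge0$ componentwise, and $\sum_jg_j(x)\le\min_{j<n}x_j+1/4$;*

d) *$|g'(x)y\cdot w|\le\sqrt2\,\ell|y||w|$;*

e) *$|(g'(x)-g'(\tilde x))y\cdot w|\le576\,n\ell^{5/2}|x-\tilde x||y||w|$.*

*Proof.* For fixed $x$, the minimum in $m_j$ is almost surely attained at a unique index $r_j=r_j(x)$. We have $r_0=0$ and $r_j\in\{r_{j-1},j\}$. By dominated convergence, the directional derivatives are

$$m_j'(x)y=\mathbb E\,y_{r_j}.\tag{5}$$

Their continuity in $x$ will follow from e).

a) Put $p_j=y_{r_j}$. For $j\ge1$, either $p_j=p_{j-1}$ or $p_j=y_j$. In both cases

$$(p_j-p_{j-1})y_j=(p_j-p_{j-1})p_j\ge(p_j^2-p_{j-1}^2)/2.$$

Thus $\Delta p\cdot y\ge y_0^2+(p_{n-1}^2-y_0^2)/2\ge y_0^2/2$. Take expectations.

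b) Since $\xi_j-\xi_{j-1}\ge\delta/2$, on this set we have $x_j+\xi_j>x_{j-1}+\xi_{j-1}$. Therefore $m_j=m_{j-1}$.

c) By (5), $m_j(x)-m_j'(x)x=\mathbb E(\xi_{r_j}-\xi_0)$. This is zero for $j=0$ and nondecreasing in $j$. Moreover, $\sum_jg_j(x)=m_{n-1}(x)\le x_i+i\delta$ for every $i<n$.

d) This follows from (5) and Lemma 1 c), d).

e) Put $\rho=\max_i|x_i-\tilde x_i|$ and $\theta=6\rho/\tau$. Fix a member $[a,b)$ of $\mathcal D'$. If $r_a\ne r_c$, then $r_a\le a<r_c\le c$. For $i\le a<j\le c$ let

$$P_{ij}(x)=\Pr\{r_a(x)=i,\ r_c(x)=j\}.$$

Take $\xi$ in this event, with unique minimizers. Lower $\xi_i$ by $2\rho$ and $\xi_j$ by $4\rho$, and replace $x$ by $\tilde x$. The replacement changes any difference of two coordinates by at most $2\rho$. So $i$ is still the minimizer up to $a$, and $j$ is still the minimizer up to $c$.

This translation of $\xi$ multiplies its density by $e^{-\theta}$, unless it takes $\xi$ out of the support. The latter event has probability at most

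$$n^{-3}\big(e^{\theta/3}-1+e^{2\theta/3}-1\big)\le n^{-3}(e^\theta-1).$$

Consequently $P_{ij}(\tilde x)\ge e^{-\theta}P_{ij}(x)-(1-e^{-\theta})n^{-3}$. Using $1-e^{-\theta}\le\theta$ and exchanging $x$ with $\tilde x$, we obtain

$$|P_{ij}(x)-P_{ij}(\tilde x)|\le\theta\big(P_{ij}(x)+P_{ij}(\tilde x)+n^{-3}\big).$$

Now let $p=(m'(x)-m'(\tilde x))y$. Then $p_0=0$ and

$$p_c-p_a=\sum_{i,j}\big(P_{ij}(x)-P_{ij}(\tilde x)\big)(y_j-y_i).$$

There are at most $n^2$ terms, so Lemma 1 b) gives

$$|p_c-p_a|\le\theta\Big(\mathbb E|y_{r_c(x)}-y_{r_a(x)}|+\mathbb E|y_{r_c(\tilde x)}-y_{r_a(\tilde x)}|+n^{-1}\sqrt{2\ell}\,|y|\Big).$$

Take the Euclidean norm over the $n-1$ members of $\mathcal D'$. By Jensen's inequality and Lemma 1 c),

$$[p]\le\theta\big(2\sqrt2\,\ell+\sqrt{2\ell/n}\big)|y|\le4\theta\ell|y|.$$

Since $\ln(1+n^3)\le3\ell$, Lemma 1 a) gives $\theta\le144\,n\ell^{3/2}|x-\tilde x|$. Lemma 1 d) completes the proof. Q.E.D.

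We now define the problem. Write $z=(u,x)$ and $z'=(v,w)$ for points of $R\times R^n$. With $\omega=1/100$, give this space the inner product

$$\langle z,z'\rangle=uv+\omega x_0w_0+\frac\omega\ell\sum_{\mathcal D}(x_a-x_b)(w_a-w_b)$$

and the associated norm $\|\cdot\|$. An orthonormal basis identifies it with Euclidean $R^{n+1}$, and all our statements are invariant under this identification. By Lemma 1 a),

$$|x|\le10\sqrt\ell\,\|z\|,\qquad|x_j|\le10\ell\|z\|.\tag{6}$$

For $\beta\in\{1,2\}$ define $f_\beta$ by requiring, for all $z'$,

$$\langle f_\beta(z),z'\rangle=\langle z,z'\rangle+\frac{\beta\omega}\ell\sum_{\mathcal D}(x_aw_b-x_bw_a)+g(x)\cdot w+(x_0-4)v+(2-u)w_0.\tag{7}$$

The first term supplies strong monotonicity. The skew-symmetric sum stops that term from activating later coordinates. The variable $u$ makes steps with large $\lambda$ useless. Theorem 3 uses $f_2$, and § 3 uses $f_1$. Put

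$$C=\{z:0\le u\le4,\ \ 2\ge x_0\ge x_1\ge\dots\ge x_{n-1}\ge0\},$$

$$E_k=\{z:x_j=0\text{ for }j\ge k\},\qquad U_k=\{z:|x_j|\le\delta/5\text{ for }j\ge k\}.$$

**Lemma 3.** *Both mappings $f_\beta$ have property 1) of Theorem 3 and satisfy $\|f_\beta(0)\|\le21$. If $z^*$ solves $VI(C,f_2)$ or $f_1(z)=0$, then $2\le\|z^*\|\le5$ and*

$$\|z-z^*\|>1/50,\quad\forall z\in U_{n/2}.\tag{8}$$

*Proof.* By (7) and Lemma 2 a),

$$\langle f_\beta'(z)z',z'\rangle=\|z'\|^2+g'(x)w\cdot w\ge\|z'\|^2.$$

By Lemma 2 e) and (6), $f_\beta'$ has Lipschitz constant $576\cdot10^3n\ell^4$. Since $\langle f_\beta(0),z'\rangle=-4v+2w_0$, we have $\|f_\beta(0)\|^2\le16+400<21^2$.

To bound $f_\beta'$, write

$$x_aw_b-x_bw_a=w_a(x_a-x_b)-x_a(w_a-w_b).$$

Over the intervals of one length, $\sum x_a(w_a-w_b)=\Delta p\cdot w$, where $p_j=x_a$ for $j\in[a,b)$. By Lemma 1 c), d), each length therefore contributes at most $2\sqrt2\,\ell|x||w|$ in absolute value to the sum in (7). Together with Lemma 2 d) and (6), this gives

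$$\|f_\beta'(z)\|\le1+4\sqrt2\,\ell^2+100\sqrt2\,\ell^2+10\le160\ell^2.$$

To locate the solution, let $K$ be the whole space if $\beta=1$, and the cone $\{z:x_0\ge\dots\ge x_{n-1}\ge0\}$ if $\beta=2$. Let $\bar z=(u,x)$ solve $VI(K,f_\beta)$. Then $f_\beta(\bar z)$ is orthogonal to $(1,0)$ and to $(0,x)$. This means

$$u=4-x_0,\qquad\|(0,x)\|^2+g(x)\cdot x+(x_0-2)x_0=0.$$

Lemma 2 a), b) gives $g(x)\cdot x\ge x_0^2/2$. Hence $\|(0,x)\|^2\le2x_0-\frac32x_0^2\le\frac23$. It follows that $0\le x_0\le4/3$ and $2\le\|\bar z\|\le5$.

Next, $\langle f_\beta(\bar z),(0,w)\rangle\ge0$ for $w=(1,\dots,1)$. Recall that $w_n=0$. In (7), an interval with $b<n$ contributes $(\beta\omega/\ell)(x_a-x_b)$. An interval with $b=n$ contributes $(\omega/\ell)x_a$, which is at most $(\beta\omega/\ell)(x_a-x_b)$ for both choices of $\beta$ and $K$. Since $\sum_{\mathcal D}(x_a-x_b)=\ell x_0$, Lemma 2 c) yields

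$$0\le(1+3\omega)x_0-2+\min_{j<n}x_j+\tfrac14.$$

Thus $x_j\ge3/8$ for all $j<n$. If $\beta=2$, then $\bar z\in C\subset K$. So $\bar z=z^*$ in both cases.

Finally, let $z\in U_{n/2}$. For $n/2\le j<n$, the $j$-th coordinates of $z$ and $z^*$ differ by at least $3/8-\delta/5\ge0.35$. The $q$ intervals $[n-2^e,n)$ with $0\le e<q$ give

$$\|z-z^*\|^2\ge\frac{\omega q}\ell(0.35)^2\ge\frac{(0.35)^2}{200}>\frac1{2500}.$$

Q.E.D.

**Lemma 4.** *Let $f=f_2$, $z^0=0$, $0\le k<n$ and $z\in C\cap U_k$. Then $T_{s,\lambda}(z)\in E_{k+1}$ for all $s\in[0,1]$ and $\lambda\ge0$.*

*Proof.* Let $F$ be the linearization of $H_{s,\lambda}$ at $z=(u,x)$, and let $\sigma=1-s$. We keep $\beta$ in the formulas for later use. For $\hat z=(\hat u,y)$,

$$\begin{aligned}\langle F(\hat z),z'\rangle={}&(1+\lambda)\langle\hat z,z'\rangle+\frac{\beta\omega}\ell\sum_{\mathcal D}(y_aw_b-y_bw_a)\\&+\big(g(x)+g'(x)(y-x)\big)\cdot w+(y_0-4\sigma)v+(2\sigma-\hat u)w_0.\end{aligned}$$

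Since $F$ is strongly monotone, it suffices to find one solution of $VI(C,F)$ in $E_{k+1}$.

Suppose $\lambda\ge1$. Take $y=0$ and $\hat u=4\sigma/(1+\lambda)\le2\sigma$. Then $\hat z\in C\cap E_0$. For $z'\in C$, Lemma 2 c) gives

$$\langle F(\hat z),z'-\hat z\rangle=\big(g(x)-g'(x)x\big)\cdot w+(2\sigma-\hat u)w_0\ge0.$$

Suppose $\lambda\le1$. Let $e_j$ be the point with $x_j=1$ and all other coordinates zero. For $k<j<n$ we have $x_j-x_{j-1}\ge-2\delta/5$, so $g_j(x)=0$ and $g_j'(x)=0$ by Lemma 2 b). Therefore

$$\langle F(\hat z),e_j\rangle=(\beta-1-\lambda)\frac\omega\ell\sum_{[a,j)\in\mathcal D}y_a,\qquad\hat z\in E_{k+1},\ \ k<j<n.\tag{9}$$

Let $\hat z$ solve $VI(C\cap E_{k+1},F)$. Since $\beta=2$ and $y\ge0$, the numbers (9) are nonnegative. Given $z'=(v,w)\in C$, set its coordinates $w_j$ with $j>k$ to zero. The resulting point $z''$ lies in $C\cap E_{k+1}$, and

$$\langle F(\hat z),z'-\hat z\rangle=\langle F(\hat z),z''-\hat z\rangle+\sum_{k<j<n}w_j\langle F(\hat z),e_j\rangle\ge0.$$

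Hence $\hat z$ solves $VI(C,F)$. Q.E.D.

*Proof of Theorem 3.* Take $f=f_2$. For $(u,x)\in C$, the increments $x_a-x_b$ over the intervals of one length are nonnegative and sum to $x_0\le2$. Hence $\|(0,x)\|^2\le8\omega$, and $\operatorname{diam}C\le5$. Lemma 3 gives the rest of 1) and 2).

By (6), a point within $\eta$ of $E_{k+1}$ lies in $U_{k+1}$. The sets $U_k$ are convex and increasing, and $R_0\subset U_0$. Lemma 4 therefore gives $R_k\subset C\cap U_k$ by induction. Now 3) follows from (8). Q.E.D.

In the corollaries, $c_1>0$ denotes an absolute constant. The lower bounds hold for both homotopies and all choices of $t_k$ and $\alpha_k$.

**Corollary 1.** *For every sufficiently large $M$ there is a problem satisfying (A), with $\kappa\le h\le M$, on which every run of Algorithm 1 has*

$$\|z^k-z^*\|>\frac{\|z^0-z^*\|}{250}>\frac\mu L\tag{10}$$

*for all $k\le c_1M/\log^4M$.*

*Proof.* In Theorem 3 take the largest $q$ with $21\cdot10^6\,2^q(q+1)^4\le M$. Then $n/2\ge c_1M/\log^4M$, and (10) holds for $k\le n/2$. Q.E.D.

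**Corollary 2.** *For every $Q\ge640$ there is a problem satisfying (A), with condition number at most $Q$, on which every run of Algorithm 1 satisfies (10) for all $k\le2^{\sqrt{Q/160}-3}$.*

*Proof.* Take $\ell=\lfloor\sqrt{Q/160}\rfloor$ in Theorem 3. Q.E.D.

By comparison, the projection method uses the matrix $(\Lambda^2/\mu)I$ in place of the Jacobian. It needs no continuation and contracts the error by the factor $\sqrt{1-Q^{-2}}$ at each step.

For merely monotone problems on a compact set, define $\operatorname{gap}(z)=\max_{y\in C}\langle f(y),z-y\rangle$.

**Corollary 3.** *Consider, in all dimensions, the problems with $\operatorname{diam}C\le D$ for which $f$ is monotone and $f'$ is $L$-Lipschitz on an open convex set containing $C$. Let $S=LD^3/\varepsilon$ be sufficiently large. Then*

1) *on each such problem, some run of Algorithm 1 with homotopy (3) reaches $\operatorname{gap}(z^k)\le\varepsilon$ within $\lceil6S\rceil+1$ steps;*

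2) *on some such problem, every run has $\operatorname{gap}(z^k)>\varepsilon$ for all $k\le c_1S/\log^4S$.*

*Proof.* 1) Put $\lambda=\varepsilon/(2D^2)$ and apply Theorem 2, part 2), to $H_{0,\lambda}$, for which $\kappa\le2S$. Its steps are steps of homotopy (3) for $f$. From the resulting point $z$, make one more step $\hat z=T_{0,\lambda}(z)$. By (4), $\|\hat z-z\|\le\min\{D,\lambda/L\}$. For $y\in C$, monotonicity and the definition of $\hat z$ give

$$\langle f(y),\hat z-y\rangle\le\langle f(\hat z),\hat z-y\rangle\le\big(\lambda D+\tfrac L2\|\hat z-z\|^2\big)D\le\varepsilon.$$

2) In Theorem 3 let $\eta=0$, $z\in R_{n/2}$ and $y=(z+z^*)/2$. Then

$$\operatorname{gap}(z)\ge\langle f(y),y-z^*\rangle\ge\|y-z^*\|^2>10^{-4}.$$

Write $L_q=10^6n\ell^4$. Replace $C$ by $(D/5)C$ and $f(z)$ by $\frac{LD^2}{25L_q}f(5z/D)$. The new problem belongs to the stated class. Its sets $R_k$ are the old ones multiplied by $D/5$, because $\lambda$ ranges over all of $[0,\infty)$. Its gap on $R_{n/2}$ exceeds $10^{-4}LD^3/(125L_q)$. Take the largest $q$ for which this number is at least $\varepsilon$. Q.E.D.

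## § 3. Iteration in the Newton Subspaces

Let $C=R^d$ and $z^0=0$. Define

$$V_0=\{0\},\qquad V_{k+1}=V_k+\operatorname{span}\{f'(z)^{-1}f(\tilde z):z,\tilde z\in V_k\}.$$

Newton's method with any line search has $z^k\in V_k$. So do its variants with frozen Jacobians or Anderson mixing, and continuation along (2) with predictors extrapolated from earlier points.

**Theorem 4.** *For $n$ and $\ell$ as in Theorem 3, there is a mapping $f:R^{n+1}\to R^{n+1}$ with property 1) of that theorem and $\|f(0)\|\le21$, whose zero $z^*$ satisfies $2\le\|z^*\|\le5$ and*

$$\|f(z)\|\ge\|z-z^*\|>1/50,\quad\forall z\in V_{n/2}.$$

*Hence Corollaries 1 and 2 hold for unconstrained equations and for every method with $z^k\in V_k$.*

*Proof.* Take $f=f_1$. For $k<n$, let $G_{k+1}$ be the orthogonal complement of $\{e_j:k<j<n\}$. It has the same dimension as $E_{k+1}$.

Let $z\in E_k$. Formula (9) with $\beta=1$ and $s=\lambda=0$ shows that

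$$f(z)+f'(z)(\hat z-z)\in G_{k+1},\quad\forall\hat z\in E_{k+1}.$$

Thus $f(z)\in G_{k+1}$ and $f'(z)E_{k+1}\subset G_{k+1}$. Since $f'(z)$ is invertible, this inclusion is an equality. Consequently $f'(z)^{-1}f(\tilde z)\in E_{k+1}$ for all $z,\tilde z\in E_k$.

By induction, $V_k\subset E_k\subset U_k$. Lemma 3 and strong monotonicity give the inequalities. For the last statement, choose $q$ as in the two corollaries. Q.E.D.

The condition number in Theorem 4 grows like $\log^2n$. The last theorem shows that some power of $\log n$ is unavoidable there. The underlying principle, that stable nested Galerkin approximations cannot keep making large corrections, is known as relaxed quasi-orthogonality [13, 14]. We give a direct argument.

**Theorem 5.** *Assume that*

1) *$f:R^d\to R^d$ is continuously differentiable, strongly monotone and Lipschitz continuous, with condition number $Q$ and zero $z^*\ne0$;*

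2) *$0<\gamma<1$ and $k\ge\exp(1+2\pi Q^5/\gamma)$.*

*Then $V_k$ contains a point within $\gamma\|z^*\|$ of $z^*$.*

*Proof.* Scale $f$ so that $\mu=1$, and put $D=\|z^*\|$. Let $z^i$ solve $VI(V_i,f)$, so that $f^i=f(z^i)$ is orthogonal to $V_i$. Then

$$\|z^i-z^*\|^2\le\langle f^i,z^i-z^*\rangle=-\langle f^i,z^*\rangle\le QD\|z^i-z^*\|,$$

whence $\|z^i\|\le2QD$.

Suppose the conclusion fails. Then $\|f^i\|>\gamma D$ for $0\le i\le k$. The vector $p=f'(z^i)^{-1}f^i$ lies in $V_{i+1}$ and satisfies $\langle f^i,p\rangle\ge\|p\|^2\ge\|p\|\|f^i\|/Q$. For $j>i$, $f^j$ is orthogonal to $p$. So $\|f^j-f^i\|\ge\|f^i\|/Q$ and $\|z^j-z^i\|\ge\|f^i\|/Q^2$. Therefore

$$-\langle f^i,z^j\rangle=\langle f^j-f^i,z^j-z^i\rangle\ge\|f^i\|^2/Q^4.$$

With $a^i=-f^i/\|f^i\|$, the product $\langle a^i,z^j\rangle$ is thus at least $\gamma D/Q^4$ for $j>i$, and it is zero for $j\le i$.

Hilbert's inequality [15] states that the matrix with entries $1/(j-i)$ off the diagonal and zeros on it has norm at most $\pi$. Applying it coordinatewise, with $N=k+1$, we obtain

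$$\frac{\gamma D}{Q^4}N(\ln N-1)\le\sum_{\substack{0\le i,j\le k\\i\ne j}}\frac{\langle a^i,z^j\rangle}{j-i}\le2\pi NQD.$$

This contradicts 2). Q.E.D.

### References

[1] You Zhao-yong, Zhu Si-quan, On global convergence and approximate iteration of the linear approximation method for solving variational inequalities (received February 25, 1985).

[2] J. S. Pang, D. Chan, Iterative methods for variational and complementarity problems, *Math. Prog.*, **24** (1982), 284–313.

[3] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang, Optimal high-order methods for solving monotone variational inequalities, arXiv:2609.23557.

[4] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin, Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462.

[5] D. Adil, B. Bullins, A. Jambulapati, S. Sachdeva, Optimal methods for higher-order smooth monotone variational inequalities, preprint, 2022.

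[6] T. Lin, M. I. Jordan, Perseus: a simple and optimal high-order method for variational inequalities, *Math. Prog.*, **209** (2025).

[7] Q. Shi, X. Wang, Lower bounds for feasibility and stationarity in first-order nonconvex constrained optimization, Optimization Online, 2026.

[8] N. Yudin, A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355.

[9] X. Allamigeon, S. Gaubert, N. Vandame, No self-concordant barrier interior point method is strongly polynomial, arXiv:2201.02186.

[10] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, arXiv:1710.11606.

[11] M. Brokate, J. Sprekels, Hysteresis and Phase Transitions, Springer, New York, 1996.

[12] A. Kalai, S. Vempala, Efficient algorithms for online decision problems, *J. Comput. System Sci.*, **71** (2005), 291–307.

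[13] M. Feischl, Inf-sup stability implies quasi-orthogonality, arXiv:2008.12198.

[14] M. Feischl, D. Niederkofler, Quasi-orthogonality is a geometric property, arXiv:2611.25919.

[15] G. H. Hardy, J. E. Littlewood, G. Pólya, Inequalities, 2nd ed., Cambridge University Press, 1952.
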